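\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\hind{\hangindent=2pc\hangafter=1}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sect}[1]{\bigskip\begin{center}#1\end{center}\medskip}
\newcommand{\stat}[1]{\medskip\noindent{\sc #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{THE BIAS OF BURG ESTIMATORS UP TO THE ADMISSIBLE BOUNDARY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\bigskip
\noindent{\bf Abstract.}
In a Gaussian AR($p$) model whose starting values have bounded variance, the
Burg estimator is shown to lie within $O(1/n)$ of the least squares estimator,
and to have bias $O(1/n)$, uniformly over the closed admissible region. Unit
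roots of any location and multiplicity are allowed. For stationary series with
largest root modulus $\rho$, the same holds when $n(1-\rho)$ is bounded away
from zero, and the classical bias formula is uniformly valid as
$n(1-\rho)\to\infty$. For $p\ge3$ the lower bound on $n(1-\rho)$ is necessary,
and the largest bias over all stationary models does not even tend to zero.
The positive results rest on an inequality for Burg's recursion which assumes
no model for the data.

\sect{1. INTRODUCTION AND SUMMARY}

The case for Burg's (1975) estimator rests largely on its behaviour near the
boundary of the admissible region. There the Yule--Walker estimator is badly
biased (Tj\o stheim and Paulsen, 1983) and can lose spectral peaks (Lysne and
Tj\o stheim, 1987), while least squares can give an inadmissible model. Zhang
and McLeod (2006) used computer algebra to show that the Burg and least squares
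estimators have the same bias to order $1/n$ for orders one and two, and also
for order three in the published version of their paper. Hainz (1994) obtained
this equality for general order; see also Brockwell, Dahlhaus and Trindade
(2005) for first-order asymptotics. These results fix a stationary model and
let $n\to\infty$. They do not say how close to the boundary the agreement
persists, although that is where it matters.

For least squares there is a well developed theory on and near the boundary
(Chan and Wei, 1988; Jeganathan, 1991; Badreau and Pro\"\i a, 2023). We know of
no counterpart for the Burg estimator of general order, and there is reason for
doubt. On nearly noiseless sinusoids Burg's method shifts spectral lines and
splits them in two (Fougere, Zawalick and Radoski, 1976; Herring, 1980;
Swingler, 1980).

This paper determines where the agreement ends, for Gaussian series of any fixed
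order $p$ with known mean. Let $\rho$ be the largest modulus of a characteristic
root. If the starting values have bounded variance, the two estimators differ by
$O(1/n)$ in every moment, their residual sums of squares differ by $O(1)$, and
both have bias $O(1/n)$, uniformly over $\rho\le1$ (Theorem 2). The roots may be
repeated, may lie on the unit circle, and may approach it or each other at any
rates. In particular the Burg estimator attains the least squares rates at all
unit roots. For stationary series the same conclusions hold if $n(1-\rho)$ is
bounded away from zero. If $n(1-\rho)\ge1$, the classical formula for $n$ times
the bias has error $O(\{n(1-\rho)\}^{-1/2})$ (Theorem 3). For $p\ge3$ the
threshold is exact: the bias is uniformly $O(1/n)$ over the stationary models
with $n(1-\rho)\ge c_n$ if and only if $\liminf c_n>0$ (Theorem 4).

A Taylor expansion in the sample autocovariances is of little use here, since
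their matrix may have condition number of order $n^{2p-2}$. Instead we view
Burg's recursion as an orthogonalization process for an isometry (Gragg, 1993),
perturbed by the ends of the record. The end effects play the part of rounding
errors in the Lanczos algorithm, and Lemma 1 adapts an idea of Paige (1980) from
that subject. Theorem 1, which says that the perturbation only blurs the
spectrum, is in the spirit of Greenbaum (1989); see also Chen (2026). Near the
boundary the loss of orthogonality need not be small, so the bound has to be
relative and to hold for every filter. Lemma 2 supplies such a bound.

\sect{2. THE BURG RECURSION FOR AN ARBITRARY SERIES}

Let $x_1,\dots,x_n$ be real numbers and put $m=n-p$. Let $\cP_j$ be the space of
complex polynomials of degree at most $j$, with $\cP_{-1}=\{0\}$. For
$P=\sum P_iz^i$, let $\|P\|_E$ be the Euclidean norm of the coefficients and
define the filtered series $P[t]=\sum_iP_ix_{t+i}$, $1\le t\le n-\deg P$. Put
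\begin{equation}
S(P,Q)=\frac1m\sum_{t=1}^mP[t]\,\overline{Q[t]},\qquad S(P)=S(P,P),\tag{1}
\end{equation}
and suppose that $S$ is positive definite on $\cP_p$. In this section $C$
denotes constants depending only on $p$.

We identify $(\phi_1,\dots,\phi_p)$ with $z^p-\phi_1z^{p-1}-\dots-\phi_p$. The
least squares estimate $\Lambda$ minimizes $S$ among monic polynomials of degree
$p$. The Burg estimate is $\Phi_p$, where $\Phi_0=1$,
$\Phi_j^*(z)=z^j\Phi_j(1/z)$ and
\begin{equation}
\Phi_{j+1}=z\Phi_j-k_{j+1}\Phi_j^*,\qquad
k_{j+1}=\frac{2\sum_{t=1}^{n-j-1}\Phi_j[t+1]\,\Phi_j^*[t]}
{\sum_{t=1}^{n-j-1}(\Phi_j[t+1]^2+\Phi_j^*[t]^2)}.\tag{2}
\end{equation}
Since $S(z\Phi_j\pm\Phi_j^*)>0$, all $|k_j|<1$. Put $\sigma_j=(1-k_j^2)^{1/2}$
and $\psi_j=\Phi_j/\{S(1)^{1/2}\sigma_1\cdots\sigma_j\}$. The fitted spectral
measure is $d\mu=d\theta/\{2\pi|\psi_p(e^{i\theta})|^2\}$, and
$\ip{\cdot}{\cdot}$ without a subscript is the inner product of $L^2(\mu)$.

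We use the following standard facts (Simon, 2005, \S\S1.5, 1.7, 2.2). The zeros
of $\Phi_p$ lie in the open unit disc, and $\psi_0,\dots,\psi_p$ are
orthonormal. The polynomials $\psi_j^*,z\psi_0,\dots,z\psi_{j-1}$ form an
orthonormal basis of $\cP_j$, and
\begin{equation}
z\psi_j=\sigma_{j+1}\psi_{j+1}+k_{j+1}\psi_j^*,\qquad
\psi_{j+1}^*=\sigma_{j+1}\psi_j^*-k_{j+1}\psi_{j+1}.\tag{3}
\end{equation}
Also, if $\beta$ is real of degree $p$ with zeros in the open disc, the
reproducing kernel of $\cP_{p-1}$ for $d\theta/(2\pi|\beta|^2)$ at a real point
$\zeta$ is
\begin{equation}
\{\beta^*(z)\beta^*(\zeta)-\beta(z)\beta(\zeta)\}/(1-z\zeta).\tag{4}
\end{equation}

The end effects are measured by the leverage
\[
\delta=\max\Big\{\frac{|P[t]|^2}{mS(P)}:\ 0\ne P\in\cP_p,\ \
t=1\ \text{or}\ m<t\le n-\deg P\Big\}.
\]
Define the empirical and fitted output powers, blurred at scale $h$, by
\[
S_h(P)=\sum_{i=0}^ph^{2i}S(P^{(i)}),\qquad
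\hat S_h(P)=\sum_{i=0}^ph^{2i}\|P^{(i)}\|_\mu^2 .
\]

\stat{Theorem 1} {\it If $h>0$ and $\delta\le h\le1$, then for every
$P\in\cP_p$,}
\[
|S_h(P)-\hat S_h(P)|\le C(\delta/h)\,\hat S_h(P).
\]

No condition number appears in this bound. For the proof, put $d_j=S(\psi_j)-1$
and define operators on $\cP_p$ by $D\psi_j=d_j\psi_j$ and
$R\psi_j=\sum_{i<j}S(\psi_j,\psi_i)\psi_i$. Then
\begin{equation}
S(P,Q)=\ip PQ+\ip{DP}Q+\ip{RP}Q+\ip P{RQ}.\tag{5}
\end{equation}
As $R$ lowers degrees, the operator $WP=R(zP)-zRP$ on $\cP_{p-1}$ does not raise
them. Write $P_\zeta(z)=\{P(z)-P(\zeta)\}/(z-\zeta)$. Since $R1=0$, we have
$RP=WP_\zeta+(z-\zeta)RP_\zeta$, and so
\begin{equation}
(RP)(\zeta)=(WP_\zeta)(\zeta),\qquad\zeta\in\mathbb C.\tag{6}
\end{equation}

\stat{Lemma 1} {\it If $\delta\le1$, then $S(P)\le C\|P\|_\mu^2$ on $\cP_p$ and
$\|D\|_\mu+\|W\|_\mu\le C\delta$.}

\stat{Proof} Let $F_j$ and $B_j$ be the sums of $\psi_j[t+1]^2$ and
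$\psi_j^*[t]^2$ over $1\le t\le n-j-1$. By (2), the sum of
$\psi_j[t+1]\psi_j^*[t]$ over this range is $k_{j+1}(F_j+B_j)/2$. Expanding the
squares shows that $\psi_{j+1}[t]^2$ and $\psi_{j+1}^*[t]^2$ also sum to $F_j$
and $B_j$ over this range. With
$T=\sum_{t=1}^n\psi_0[t]^2=m+\sum_{t>m}\psi_0[t]^2$, it follows that
\[
F_j=T-\sum_{i\le j}\psi_i[1]^2,\qquad B_j=T-\sum_{i\le j}\psi_i^*[n-i]^2 .
\]
Thus $S(\psi_j)\le T/m\le1+p\delta$. So $S$ has bounded trace in an orthonormal
basis, which proves the first assertion.

Put $g_j=\sigma_{j+1}S(\psi_{j+1},\psi_j^*)$ and
$\Delta(P,Q)=S(zP,zQ)-S(P,Q)$ for real $P,Q\in\cP_{p-1}$. Then
\begin{align}
md_j&=\sum_{t=m+1}^n\psi_0[t]^2-\sum_{i<j}\psi_i[1]^2
 -\sum_{t=m+1}^{n-j}\psi_j[t]^2,\tag{7}\\
mg_j&=\frac{k_{j+1}}2\sum_{i\le j}(\psi_i^*[n-i]^2-\psi_i[1]^2)
 -\sigma_{j+1}\sum_{t=m+1}^{n-j-1}\psi_{j+1}[t]\psi_j^*[t],\tag{8}\\
m\Delta(P,Q)&=P[m+1]Q[m+1]-P[1]Q[1].\tag{9}
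\end{align}
Only end values occur on the right. Hence $|d_j|,|g_j|\le C\delta$ and
$|\Delta(P,Q)|\le C\delta\|P\|_\mu\|Q\|_\mu$.

For $1\le i\le j$, (3) shows that the projection of $\psi_j^*$ on $\cP_{i-1}$ is
$\sigma_i\cdots\sigma_j\psi_{i-1}^*$. Therefore, for $P\in\cP_j$,
\begin{equation}
\ell_j(P):=\ip{RP}{\psi_j^*}
=\sum_{i=1}^j\ip P{\psi_i}\,\sigma_{i+1}\cdots\sigma_j\,g_{i-1}.\tag{10}
\end{equation}
Now $W\psi_j=\sigma_{j+1}R\psi_{j+1}+k_{j+1}R\psi_j^*-zR\psi_j$. For $i<j$, (5)
gives
$\ip{R\psi_j^*}{z\psi_i}=S(\psi_j^*,z\psi_i)-\ip{D\psi_j^*}{z\psi_i}
-\ell_j(z\psi_i)$. Using (3) again, we obtain
\begin{equation}
\begin{split}
\ip{W\psi_j}{\psi_j^*}&=g_j+k_{j+1}\ell_j(\psi_j^*),\\
\ip{W\psi_j}{z\psi_i}&=\Delta(\psi_j,\psi_i)
 -k_{j+1}\{\ip{D\psi_j^*}{z\psi_i}+\ell_j(z\psi_i)\}.
\end{split}\tag{11}
\end{equation}
These are the coordinates of $W\psi_j$ in an orthonormal basis of $\cP_j$, and
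each is $O(\delta)$.\eop

The next lemma passes from $W$ to $R$ with a constant that does not depend on
the measure. Write $M_hP(z)=\max_{|u-z|\le2h}|P(u)|$.

\stat{Lemma 2} {\it Let $\omega$ be a finite measure on $\mathbb C$ with compact
infinite support. Let $W$ be any linear operator on $\cP_{p-1}$ which does not
raise degrees, and define $R$ by {\rm(6)}. For $P\in\cP_p$ and $h>0$,
\begin{equation}
\|RP\|_\omega\le C\|W\|_\omega\,\sup_{\zeta\in\mathbb C}
\Big\|\frac{M_hP}{h+|\cdot-\zeta|}\Big\|_\omega .\tag{12}
\end{equation}
If $\zeta$ is at distance at least $1/2$ from the support, then}
\begin{equation}
|(RP)(\zeta)|\le C\|W\|_\omega\|P\|_\omega
\max\{|Q(\zeta)|:Q\in\cP_p,\ \|Q\|_\omega=1\}.\tag{13}
\end{equation}

\stat{Proof} Let $\chi_j$ be the orthonormal polynomials of $\omega$. Put
$K_j(z,\zeta)=\sum_{i\le j}\chi_i(z)\overline{\chi_i(\zeta)}$ and
$\kappa_j(z)=K_j(z,z)^{1/2}$, so that $\int\kappa_j^2\,d\omega=j+1$. Since
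$W\chi_j\in\cP_j$,
\[
|(RP)(\zeta)|\le\|W\|_\omega\sum_{j<p}\kappa_j(\zeta)\,
|\ip{P_\zeta}{\chi_j}_\omega|.
\]
If $V\in\cP_j$ and $V(\zeta)=1$, then $V_\zeta$ is orthogonal to $\chi_j$. In
the $j$th term we may therefore replace $P_\zeta$ by
\[
P_\zeta(z)-P(\zeta)V_\zeta(z)=\{P(z)-P(\zeta)V(z)\}/(z-\zeta).
\]
The choice $V=K_j(\cdot,\zeta)/\kappa_j(\zeta)^2$ has norm $1/\kappa_j(\zeta)$.
It gives (13), because the maximum there equals $\kappa_p(\zeta)$.

For (12), factor this polynomial as $\prod_\xi(z-\xi)/(\zeta-\xi)$ over its
zeros, and let $V$ instead be the product of the factors with $|\xi-\zeta|>h$.
If $|z-\zeta|\ge2h$, every omitted factor has modulus at least one, so
$|V(z)|\le\kappa_j(z)/\kappa_j(\zeta)$. If $|z-\zeta|\le2h$, then $|V(z)|\le3^p$
and $|P(\zeta)|\le M_hP(z)$, and the maximum principle gives
$|V_\zeta(z)|\le C/h$ and $|P_\zeta(z)|=|P_z(\zeta)|\le M_hP(z)/h$. In both
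cases
\[
|P_\zeta(z)-P(\zeta)V_\zeta(z)|\le
C\,\frac{M_hP(z)+|P(\zeta)|\kappa_j(z)/\kappa_j(\zeta)}{h+|z-\zeta|}.
\]
Let $H$ be the supremum in (12). As $|\chi_j|\le\kappa_j$,
\[
\kappa_j(\zeta)\,|\ip{P_\zeta}{\chi_j}_\omega|\le
CH\kappa_j(\zeta)+C\int\frac{|P(\zeta)|}{h+|z-\zeta|}\,\kappa_j(z)^2\,d\omega(z).
\]
As functions of $\zeta$, both terms have $L^2(\omega)$ norm at most $CH$, the
second by Minkowski's integral inequality.\eop

\stat{Proof of Theorem 1} Taylor's formula gives
$M_hP\le C\sum_ih^i|P^{(i)}|$. By Lemmas 1 and 2,
$\|RP\|_\mu\le C(\delta/h)\hat S_h(P)^{1/2}$. Hence (5) yields
$|S(P)-\|P\|_\mu^2|\le C(\delta/h)\hat S_h(P)$. Apply this to each $h^iP^{(i)}$,
note that $\hat S_h(h^iP^{(i)})\le\hat S_h(P)$, and add.\eop

\sect{3. UNIFORM EXPECTATIONS AND COVARIANCES}

From now on
\begin{equation}
x_t=\phi_1x_{t-1}+\dots+\phi_px_{t-p}+e_t,\qquad p<t\le n,\tag{14}
\end{equation}
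where the $e_t$ are independent $N(0,1)$ and $(x_1,\dots,x_p)$ is a zero mean
normal vector independent of them. Unit variance is no restriction, since both
estimators are scale invariant. Let
$\alpha(z)=z^p-\phi_1z^{p-1}-\dots-\phi_p$, so that $\alpha[t]=e_{t+p}$. Suppose
that the largest modulus $\rho$ of its zeros is at most one, and put
\[
\lambda=1+1/n,\qquad\eta=\lambda-\rho,\qquad\varepsilon=(n\eta)^{-1/2}\le1 .
\]
For $s>\rho$ let
$I_s(P)=(2\pi)^{-1}\int_0^{2\pi}|(P/\alpha)(se^{i\theta})|^2d\theta$. Let $\nu$
be the measure $d\theta/(2\pi|\alpha|^2)$ on the circle $|z|=\lambda$, so that
$\|P\|_\nu^2=I_\lambda(P)$. We assume that, for some constant $A$,
\begin{equation}
\E|P[1]|^2\le A\|P\|_\nu^2,\qquad P\in\cP_{p-1}.\tag{15}
\end{equation}
This covers two main cases, with $A$ depending only on $p$ and $c>0$:
\begin{itemize}
\item[(a)] $\rho\le1$ is arbitrary and $\Var x_t\le c$ for $t\le p$;
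\item[(b)] the series is stationary and $n(1-\rho)\ge c$.
\end{itemize}
Case (a) follows from $\|P\|_E\le3^p\|P\|_\nu$. Case (b) follows from (19)
below, since then $\E|P[1]|^2=I_1(P)$.

Constants $C$ may now depend on $p$ and $A$, but never on $\alpha$ or $n$. We
write $Y=O_*(b)$ if, for each $q\ge1$, $(\E|Y|^q)^{1/q}\le C_qb$ for $n\ge n_q$,
where $C_q$ and $n_q$ depend only on $p,A,q$. Such bounds may be multiplied, by
H\"older's inequality. A linear or bilinear form on $\cP_p$ is bounded uniformly
over unit vectors by bounding it on an orthonormal basis.

Two elementary inequalities will be used repeatedly. For $P\in\cP_p$,
$1\le|z|\le3$, $0<h\le1$ and $L\ge1$,
\begin{equation}
\max_{|u-z|\le Lh}|P(u)|^2\le CL^{2p}h^{-1}\int_0^h|P(ze^{i\theta})|^2d\theta.
\tag{16}
\end{equation}
To see this, interpolate $P$ at the points $z\exp[i\{\theta+jh/(p+1)\}]$,
$0\le j\le p$, and average over $0\le\theta\le h/(p+1)$. Next, factoring
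$\alpha$ gives
\begin{equation}
|\alpha(u)|\le\{1+|u-z|/(|z|-\rho)\}^p\,|\alpha(z)|,\qquad|z|>\rho.\tag{17}
\end{equation}

\stat{Lemma 3} {\it For $P\in\cP_p$, with $C$ depending only on $p$,
\begin{equation}
\|M_\eta P\|_\nu\le C\|P\|_\nu,\qquad
\|P^{(i)}\|_\nu\le C\eta^{-i}\|P\|_\nu.\tag{18}
\end{equation}
If $s,s'\in[1,3]$ exceed $\rho$, $L\ge1$ and
$|s-s'|\le L\min(s-\rho,s'-\rho)$, then}
\begin{equation}
I_{s'}(P)\le CL^{4p}I_s(P).\tag{19}
\end{equation}

\stat{Proof} Take $h=\eta/3$. By (16) and (17), $|M_\eta P/\alpha|^2$ at a point
of $|z|=\lambda$ is at most $C$ times the average of $|P/\alpha|^2$ over the
adjacent arc of angle $h$. Integration gives the first bound, and Cauchy's
estimate gives the second. For (19), take $h=\min(s-\rho,s'-\rho)/3$. Then
$|P/\alpha|^2$ at $s'e^{i\theta}$ is at most $CL^{4p}$ times its average over
the arc of angle $h$ starting at $se^{i\theta}$.\eop

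Expand $P/\alpha=\sum_{u\ge0}a_uz^{-u}$ for $|z|>1$, where $a_u=a_u(P)$, and put
$\tilde a_u=\lambda^{-u}a_u$. Then $\|P\|_\nu^2=\sum|\tilde a_u|^2$. Dividing
$z^{t-1}P$ by $\alpha$ gives
\begin{equation}
P[t]=\sum_{u<t}a_ue_{t+p-u}+y_t(P),\qquad
\E|y_t(P)|^2\le A\lambda^{2t}\sum_{u\ge t}|\tilde a_u|^2.\tag{20}
\end{equation}
Here $y_t(P)=Q[1]$ for the remainder $Q$, and the bound follows from (15)
because $Q/\alpha=\sum_{u\ge t}a_uz^{t-1-u}$. As $\lambda^n\le3$, we have
$\E|P[t]|^2\le C\|P\|_\nu^2$ for all $t$.

The next proof combines a small ball bound with a net, a method used for
inverse moments of sample covariance matrices by Findley and Wei (2002).

\stat{Lemma 4} {\it There is a random variable $\cK\ge1$ with $\cK=O_*(1)$ such
that $\delta\le\cK/n$ and $\cK^{-1}\|P\|_\nu^2\le S(P)\le\cK\|P\|_\nu^2$ on
$\cP_p$.}

\stat{Proof} By (20) and normality, $S(P)$ and the end values $P[t]$ are
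$O_*(1)$ uniformly over $\|P\|_\nu=1$. It remains to bound $S$ from below.

Fix an integer $M$, put $l=\lfloor m/M\rfloor$, and let $P$ be real with
$\|P\|_\nu=1$. With $s=1+L/n$ and $n\ge L\ge1$, (19) gives
\[
C^{-1}L^{-4p}\le I_s(P)\le\sum_{u<l/2}a_u^2+(\lambda/s)^l .
\]
The last term tends to $e^{-(L-1)/M}$. Choosing $L$ large in terms of $M$ and
$p$, we get $\sum_{u<l/2}a_u^2\ge1/C_M$ for all large $n$.

Take $M$ consecutive blocks of length $l$ in $\{1,\dots,m\}$. Given the
observations that precede its innovations, the vector of values $P[t]$ in a
block is normal, and its covariance matrix has trace
$\sum_{u<l}(l-u)a_u^2\ge m/C_M$. A normal vector $Y$ with covariance $\Sigma$
and any mean satisfies
$\E e^{-b|Y|^2}\le\det(I+2b\Sigma)^{-1/2}\le(2b\tr\Sigma)^{-1/2}$. Take
$b=1/(\tau m)$ and condition successively. Markov's inequality gives
\begin{equation}
\Pr\{S(P)\le\tau\}\le C_M\tau^{M/2},\qquad\tau>0.\tag{21}
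\end{equation}
Neither $C_M$ nor the range of $n$ in (21) depends on $A$.

Let $\tau<1$. If the extreme eigenvalues of $S$ relative to $\nu$ are at most
$\tau$ and $1/\tau$ respectively, then $S\le4\tau$ at some point of a fixed
$\tau$-net of the real unit sphere. There is such a net with at most
$(3/\tau)^{p+1}$ points. Since $M$ is arbitrary and the largest eigenvalue is
$O_*(1)$, the reciprocal of the smallest is $O_*(1)$.\eop

We need two more facts. If $Y,Y'$ are jointly normal real vectors with mean
zero, then
\begin{equation}
\Var(Y\cdot Y')\le2\,(\tr\Cov Y)\,\|\Cov Y'\|,\tag{22}
\end{equation}
as is seen by writing $Y\cdot Y'$ as a quadratic form in independent normal
variables. Every $L^q$ norm of a quadratic polynomial in normal variables is at
most $C_q$ times its $L^2$ norm, so variance bounds for such polynomials give
$O_*$ bounds. Secondly, a nonconstant rational function $P/\alpha$ takes each
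value at most $p$ times. Computing the area of the image of $|z|>s$, with
multiplicity, gives
\begin{equation}
\sum_uu\,s^{-2u}|a_u(P)|^2\le p\max_{|z|=s}|P/\alpha|^2,\qquad s>\rho.\tag{23}
\end{equation}

The coefficients of a polynomial in $\cP_{p-1}$ are fixed linear functions of
its values at $p$ points of $[2,3]$, so it suffices to study those values.

\stat{Lemma 5} {\it Let $\zeta\in[2,3]$ and let $G$ be the reproducing kernel of
$\cP_{p-1}$ at $\zeta$ for $\nu$. Then
\[
\|\alpha-\Lambda\|_\nu=O_*(n^{-1/2}),\qquad
(\alpha-\Lambda)(\zeta)=S(\alpha,G)+O_*(1/n).
\]
Moreover $\E S(\alpha,G)=0$ and $n\E S(\alpha,G)^2\le C_p(1+A/n)$, where $C_p$
depends only on $p$.}

\stat{Proof} Let $Q\in\cP_{p-1}$ be real with $\|Q\|_\nu=1$. The sum
$mS(\alpha,Q)=\sum e_{t+p}Q[t]$ has mean zero and variance
$\sum\E Q[t]^2\le Cn$. The normal equations give
$S(\alpha-\Lambda,Q)=S(\alpha,Q)$, and the first bound follows from Lemma 4.

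By (4) with $\beta(z)=\alpha(\lambda z)$, we have $|G/\alpha|\le C_p$ on
$|z|=\lambda$. Write $G[t]=G_t+y_t(G)$ as in (20). The matrix taking the
innovations to $(G_1,\dots,G_m)$ is conjugate, by ${\rm diag}(\lambda^t)$, to a
Toeplitz matrix with bounded symbol. So this vector has covariance matrix of
norm at most $C_p$. By (20) and (23), $\sum u\tilde a_u(G)^2\le C_p$ and
$\sum_t\E y_t(G)^2\le C_pA$. These bounds prove the last assertion.

They also show, by the Cauchy--Schwarz inequality and (22), that
\[
mS(Q,G)=\sum_{u<m}(m-u)a_u(Q)a_u(G)+O_*(n^{1/2}).
\]
On the other hand $mQ(\zeta)=m\sum_u\tilde a_u(Q)\tilde a_u(G)$, and
\[
|(m-u)_+\lambda^{2u}-m|\le C\min(u,n)\le C(nu)^{1/2}.
\]
Another use of Cauchy--Schwarz gives $S(Q,G)=Q(\zeta)+O_*(n^{-1/2})$, uniformly
over unit $Q$. Apply this in the direction of $\alpha-\Lambda$.\eop

\sect{4. BIAS OF BURG ESTIMATORS IN AR($p$)}

\stat{Theorem 2} {\it Under {\rm(14)} and {\rm(15)}, uniformly over all $\alpha$
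with zeros in the closed unit disc,
\begin{gather}
\|\Phi_p-\Lambda\|_E=O_*(1/n),\qquad\|\E\Phi_p-\alpha\|_E=O(1/n),\tag{24}\\
m\{S(\Phi_p)-S(\Lambda)\}=O_*\Big(\frac1{1+n(1-\rho)}\Big),\qquad
\|\Phi_p-\alpha\|_\nu=O_*(n^{-1/2}).\tag{25}
\end{gather}
If $\xi$ is a zero of $\alpha$ of multiplicity $l$ with $|\xi|=1$, then
$\Phi_p^{(i)}(\xi)=O_*(n^{i-l})$ for $0\le i<l$.}

\stat{Proof} Choose $C_1\ge1$ so large that $C_1\delta\le h\le1$ makes both
$\|D\|_\mu$ and the factor $C\delta/h$ of Theorem 1 at most $1/2$. Put
$h=C_1\cK/n$. The event $h>1$ has probability $O(n^{-q})$ for every $q$. Since
$\|\Phi_p\|_E\le2^p$ and $\|P\|_\nu\le Cn^p\|P\|_E$, it contributes negligibly
to all the assertions. We work on the event $h\le1$, whose indicator is
understood in the bounds below.

{\it Comparison of the fitted and true spectra.} By Theorem 1, Lemma 4, (18) and
$\eta\ge1/n$,
\[
\|P\|_\mu^2\le2S_h(P)\le C\cK\sum_{i=0}^p(h/\eta)^{2i}\|P\|_\nu^2
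\le C\cK^{2p+1}\|P\|_\nu^2 .
\]
By Lemma 1, $\|P\|_\nu^2\le\cK S(P)\le C\cK\|P\|_\mu^2$. So the two norms on
$\cP_p$ agree up to factors $O_*(1)$, and we omit the subscript in $O_*$ bounds.
In particular $\|D\|$ and $\|W\|$ are $O_*(1/n)$.

{\it Bounds for $R$.} Apply Lemma 2 again, now with the measure $\nu$ and the
scale $\eta$. From (12) and (18), and from (13) and $\|Q\|_E\le C\|Q\|_\nu$,
\begin{equation}
\|R\|=O_*(\varepsilon^2),\qquad
\max_{\|P\|_\nu=1}|(RP)(\zeta)|=O_*(1/n),\quad\zeta\in[2,3].\tag{26}
\end{equation}
On $|z|=\lambda$, both $M_\eta\alpha$ and $M_\eta\alpha^*$ are at most
$3^p|\alpha|$. For $\alpha^*$ this uses $|1-\bar\xi z|\le|z-\xi|$ when
$|\xi|\le1\le|z|$. Since $\int(\eta+|z-\zeta|)^{-2}d\theta\le C/\eta$ for every
complex $\zeta$, (12) gives
$\|R\alpha\|+\|R\alpha^*\|=O_*(n^{-1}\eta^{-1/2})=O_*(\varepsilon n^{-1/2})$. By
(26) and Lemma 5, $\|R\Lambda\|$ has the same bound.

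{\it Residual sums of squares.} Put $\Xi=\Lambda-\Phi_p\in\cP_{p-1}$. For
$Q\in\cP_{p-1}$ we have $S(\Lambda,Q)=0$ and $\ip{\Phi_p}Q=0$, so (5) becomes
\begin{equation}
\ip\Xi{(I+D+R)Q}=-\ip{R\Lambda}Q.\tag{27}
\end{equation}
In the basis $\psi_j$, the matrix of $I+D+R$ is triangular, with bounded entries
and diagonal at least $1/2$. Its inverse is therefore bounded, even though $R$
need not be small. Hence $\|\Xi\|=O_*(\varepsilon n^{-1/2})$. As
$S(\Phi_p)-S(\Lambda)=S(\Xi)$, Lemmas 4 and 5 give (25).

{\it Coefficients.} Reversal of real polynomials preserves the $\mu$-norm, so
(25) and (26) imply $\|R\Phi_p\|+\|R\Phi_p^*\|=O_*(\varepsilon n^{-1/2})$. Also
$1/\|\Phi_p\|_\mu=O_*(1)$, because $\|\Phi_p\|_\nu\ge a_0(\Phi_p)=1$. Let
$\hat G$ be the reproducing kernel of $\cP_{p-1}$ at $\zeta\in[2,3]$ for $\mu$.
By (4), $(1-z\zeta)\hat G$ is a combination of $\Phi_p$ and $\Phi_p^*$ with
coefficients $O_*(1)$. On the unit circle $|1-z\zeta|\ge1$, and
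\[
(1-z\zeta)R\hat G=R\{(1-z\zeta)\hat G\}+\zeta W\hat G.
\]
Since $1/n\le C\varepsilon n^{-1/2}$, it follows that $\|\hat G\|=O_*(1)$ and
$\|(D+R)\hat G\|=O_*(\varepsilon n^{-1/2})$. Taking $Q=\hat G$ in (27), and then
using (26) and Lemma 5, we find
\begin{equation}
\Xi(\zeta)=-(R\Lambda)(\zeta)+O_*(\varepsilon^2/n)
=-(R\alpha)(\zeta)+O_*(\varepsilon/n).\tag{28}
\end{equation}
By (26) this is $O_*(1/n)$. With Lemma 5 this proves (24).

{\it Unit roots.} Within distance $O(1/n)$ of $\xi$ we have
$|\alpha|\le Cn^{-l}$. By (16) with $z=\lambda\xi$ and $h=1/n$,
$\max_{|u-\xi|\le1/n}|P(u)|\le Cn^{1/2-l}\|P\|_\nu$. Take $P=\Phi_p-\alpha$ and
use Cauchy's estimate.\eop

The unit root rates are those found for least squares by Chan and Wei (1988).
The order of $\Phi_p-\Lambda$ in (24) cannot be improved, since for $p=1$ the
two estimates differ by exactly $k_1(x_1^2-x_n^2)/(2\sum_{t<n}x_t^2)$.

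For a fixed stationary model, let $b(\phi)$ be the limit of $n$ times the least
squares bias. It is given for all $p$ by Shaman and Stine (1988). For example,
$b=-2\phi_1$ in AR(1) and $b=-(\phi_1,\,1+3\phi_2)$ in AR(2).

\stat{Theorem 3} {\it There are $C$ and $n_0$, depending only on $p$, such that
for $n\ge n_0$ and every stationary model {\rm(14)} with $n(1-\rho)\ge1$,
\[
|n(\E\hat\phi-\phi)-b(\phi)|\le C\{n(1-\rho)\}^{-1/2},
\]
where $\hat\phi$ is either the Burg or the least squares coefficient vector.}

\stat{Proof} Here $1-\rho\le\eta\le2(1-\rho)$. Let $\ip PQ_0=\E P[t]Q[t]$ for
real polynomials. By (19), $\|P\|_0=I_1(P)^{1/2}$ is equivalent to $\|P\|_\nu$.
By (16) and (17),
\begin{equation}
\max_{|z|=1}|P/\alpha|^2\le C\eta^{-1}\|P\|_0^2.\tag{29}
\end{equation}
Thus, by (22), the form $Z=S-\ip\cdot\cdot_0$ has norm $O_*(\varepsilon)$.

We first compare the two estimators, discarding the same negligible event as
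before. By (5) and (26), $\ip\cdot\cdot-\ip\cdot\cdot_0$ also has norm
$O_*(\varepsilon)$. Let $\psi_j^0,k_j^0,\sigma_j^0$ be the quantities in (3) for
the true inner product. Gram--Schmidt orthonormalization is Lipschitz on a fixed
neighbourhood of the identity Gram matrix. Outside that neighbourhood the
discrepancy between the forms is bounded below, while $\|\psi_j\|_0=O_*(1)$.
Hence $\|\psi_j-\psi_j^0\|_0=O_*(\varepsilon)$. The same bound follows for the
errors in $\psi_j^*$, in $k_{j+1}=\ip{z\psi_j}{\psi_j^*}$ and in
$\sigma_{j+1}=\ip{z\psi_j}{\psi_{j+1}}$.

Define $W^0$ by formulas (7)--(11), keeping the data but replacing the
polynomials, the $k_j$, the $\sigma_j$ and the inner product by their true
counterparts. It does not raise degrees. Each coordinate in (11) is $1/m$ times
a sum of boundedly many products of factors $O_*(1)$, and each factor changes by
$O_*(\varepsilon)$. So $\|W-W^0\|=O_*(\varepsilon/n)$. By (6), (28), and (13)
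applied to $W-W^0$,
\[
\Xi(\zeta)=-(W^0\alpha_\zeta)(\zeta)+O_*(\varepsilon/n).
\]
After the replacement, the right side of (7) has mean $p-j-(p-j)=0$. The right
sides of (8) and (9) have mean zero by orthonormality and stationarity. As $W^0$
is linear in these quantities with nonrandom coefficients, $\E W^0=0$. Therefore
$\E\Xi(\zeta)=O(\varepsilon/n)$.

It remains to treat least squares. Put $\Theta=\alpha-\Lambda$ and
$\chi_j=\psi_j^0$. Let $G$ now be the reproducing kernel of $\cP_{p-1}$ at
$\zeta$ for $\ip\cdot\cdot_0$. By (4), $|G/\alpha|\le C$ on the unit circle, so
(22) gives $Z(\chi_j,G)=O_*(n^{-1/2})$. The normal equations read
$\ip\Theta Q_0=Z(\alpha,Q)-Z(\Theta,Q)$ for $Q\in\cP_{p-1}$. Use them first with
$Q=\chi_j$ and then with $Q=G$ to obtain
\[
\Theta(\zeta)=Z(\alpha,G)-\sum_{j<p}Z(\alpha,\chi_j)Z(\chi_j,G)
+O_*(\varepsilon/n).
\]
With $\gamma_{PQ}(u)=\E P[t+u]Q[t]$, the formula for normal fourth moments gives
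\begin{equation}
m\E\Theta(\zeta)=-\sum_{j<p}\sum_u\Big(1-\frac{|u|}m\Big)_+
(\gamma_{\alpha\chi_j}\gamma_{\chi_jG}+\gamma_{\alpha G}\gamma_{\chi_j\chi_j})(u)
+O(\varepsilon).\tag{30}
\end{equation}
Now $\gamma_{\alpha P}(u)=a_{-u}(P)$, taken as zero for $u>0$. By (23) and
Parseval's identity,
\[
\sum_u|u|\gamma_{\alpha P}(u)^2\le p\max_{|z|=1}|P/\alpha|^2,\qquad
\sum_u\gamma_{\chi_jP}(u)^2\le\max_{|z|=1}|P/\alpha|^2 .
\]
The maximum is $O(1)$ for $P=G$, and $O(1/\eta)$ for $P=\chi_j$ by (29). The
weights in (30) differ from one by at most $(|u|/m)^{1/2}$. By Cauchy--Schwarz,
replacing them by one changes the sum by $O(\varepsilon)$. The resulting series
does not depend on $n$, and letting $n\to\infty$ with $\alpha$ fixed identifies
it with the classical limit. Finally $m$ may be replaced by $n$, since the bias
is $O(1/n)$.\eop

\sect{5. FAILURE FOR STATIONARY SERIES BEYOND THE THRESHOLD}

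Let $\beta_n(c)$ be the supremum of $\|\E\Phi_p-\alpha\|_E$ over the stationary
models (14) with $\rho<1$ and $n(1-\rho)\ge c$. In this section $C$ depends only
on $p$.

\stat{Theorem 4} {\it Let $p\ge3$. For all sufficiently small $c>0$,
\[
\liminf_{n\to\infty}n\beta_n(c)\ge\frac1{Cc},\qquad\text{and}\qquad
\liminf_{n\to\infty}\beta_n(0)>0 .
\]
Consequently, for $0\le c_n\le n$, we have $\beta_n(c_n)=O(1/n)$ if and only if
$\liminf c_n>0$.}

\stat{Proof} The last statement follows from the first, Theorem 2 and the
monotonicity of $\beta_n$. For large $n$, choose
$\theta=\theta_n\in[\pi/4,\pi/3]$ with $|\sin\{(n-1)\theta\}|=1$. Put
$\gamma=\cos\theta$ and $w=z^2-2\gamma z+1$, and take
\begin{equation}
\alpha=z^{p-2}\alpha_2,\qquad\alpha_2=z^2-2r\gamma z+r^2,\qquad
r=1-c/n,\quad0<c\le1.\tag{31}
\end{equation}
Write $\alpha_2[t]=e_{t+2}$. Let $U$ and $U_1$ be the denominators of $k_1$ and
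$k_2$ in (2). Put $\kappa=k_1-\gamma$ and
$B=x_1(x_2-\gamma x_1)+x_n(x_{n-1}-\gamma x_n)$. With sums over $1\le t\le n-2$,
(2) gives
\begin{equation}
\begin{gathered}
U\kappa=B+\sum x_{t+1}w[t],\qquad
U_1(1+k_2)=\sum(w[t]-2\kappa x_{t+1})^2,\\
\Phi_2=w-2\kappa z-(1+k_2)\Phi_1^*,\qquad
\Phi_2^*=w-2\kappa z-(1+k_2)z\Phi_1,
\end{gathered}\tag{32}
\end{equation}
and $U_1\ge\frac12\sum(x_{t+2}-x_t)^2$. For a pure sinusoid
$a\cos(\theta t+\vartheta)$ we have $w[t]=0$ and
\begin{equation}
U=a^2\{n+O(1)\},\qquad B=\pm a^2\sin\theta\cos\{(n+1)\theta+2\vartheta\}.\tag{33}
\end{equation}
Thus $B/U$ is the phase dependent frequency error familiar from Swingler (1980).

{\it The first inequality.} Write $Y=O_\#(b)$ if, for each $q$,
$\limsup_n\E|Y/b|^q$ is bounded over $0<c\le1$. Write $Y=o_\#(b)$ if in addition
it tends to zero as $c\to0$.

Decompose $x_t=a\cos(\theta t+\vartheta)+y_t$ with $y_1=y_2=0$. The variance of
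$x_t$ is asymptotic to $n/(4c\sin^2\theta)$, and its lag one correlation is
$2r\gamma/(1+r^2)$. With $\bar a=a(c/n)^{1/2}$, the vector
$\bar a(\cos\vartheta,\sin\vartheta)$ is therefore normal, with covariance
eigenvalues in $[1/C,C]$. Since $\|w-\alpha_2\|_E\le Cc/n$,
\begin{equation}
y_t=\sum_{u=1}^{t-2}\frac{\sin\{(t-1-u)\theta\}}{\sin\theta}\,w[u]
=O_\#(n^{1/2}),\qquad
\sum_te_{t+i}x_{t+j}=O_\#(nc^{-1/2})\tag{34}
\end{equation}
for fixed $i,j$. The second sum is a martingale sum plus boundedly many sums of
products of innovations. Both bounds in fact hold uniformly in $n$, $t$ and $c$.
By (33),
\begin{equation}
cU/n^2=\bar a^2+o_\#(1),\qquad
cB/n=\pm\bar a^2\sin\theta\cos\{(n+1)\theta+2\vartheta\}+o_\#(1).\tag{35}
\end{equation}

Apply (21) with order two to $1$ and $z^2-1$, whose squared $\nu$-norms are at
least $n/C$. It shows that $n^2/U$ and $n^2/U_1$ are $O_\#(1)$. Since
$na^2\le C(\min(U,U_1)+\sum y_t^2)$, the ratios $U/U_1$, $nB/U$ and
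$n(x_1x_2+x_{n-1}x_n)/U$ are $O_\#(1)$. By (35) and
$\Pr(\bar a^2\le\tau)\le C\tau$, the ratio $n^2/U$ tends to zero in probability
as $n\to\infty$ and then $c\to0$. Its moments are bounded, so $n^2/U=o_\#(1)$.
The second sum in (34) is thus $U^{1/2}o_\#(c^{-1/2})$.

Put $J=B^2/U=(nB/U)(B/n)=O_\#(1/c)$. With probability bounded away from zero,
$\bar a\ge1$ and the cosine in (35) has modulus at least $1/2$. Hence, for small
$c$,
\begin{equation}
\liminf_n\E J\ge1/(Cc).\tag{36}
\end{equation}
The preceding bounds and (32) give
\[
U^{1/2}(\kappa-B/U)=o_\#(c^{-1/2}),\qquad
U^{1/2}(1+k_2+\|w-\alpha_2\|_E)=O_\#(1).
\]
So both $\Phi_2$ and $\Phi_2^*$ equal $\alpha_2-2(B/U)z$, up to polynomials with
coefficients $U^{-1/2}o_\#(c^{-1/2})$. Expand the product below, bounding the
terms that contain exactly one innovation by (34), and the other remainders by
Cauchy--Schwarz. Since
$\sum_{t=1}^{n-3}x_{t+1}x_{t+2}=k_1U/2-x_1x_2-x_{n-1}x_n$, we obtain
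\begin{equation}
N:=\sum_{t=1}^{n-3}\Phi_2[t+1]\Phi_2^*[t]
=\sum_{t=1}^{n-3}e_{t+3}e_{t+2}+2\gamma J+o_\#(1/c).\tag{37}
\end{equation}
In the same way the denominator of $k_3$ is $2n+O_\#(n^{1/2})$, so
$nk_3=N+k_3O_\#(n^{1/2})$. As $|k_3|\le1$, this gives first
$k_3=O_\#(n^{-1/2})$ and then $nk_3=N+O_\#(1)$. By (36) and (37),
$\liminf_nn\E k_3\ge1/(Cc)$ for small $c$. For $p=3$ the estimate of $\phi_3=0$
is $k_3$, which settles this case.

For larger $p$, put $\Theta_j=\Phi_j-z^{j-2}\alpha_2$, $3\le j\le p$. The series
is a stationary AR($j$) for each such $j$. Theorem 2 and Lemma 5 give
$\limsup_nn\E\|\Theta_j\|_E^2\le C$, with $C$ free of $c$. By (2),
\[
z\Theta_j=\Theta_{j+1}-\Theta_{j+1}(0)\{\alpha_2^*+z^j\Theta_j(1/z)\}.
\]
Thus $\|\E\Theta_j\|_E\le C\|\E\Theta_{j+1}\|_E+C/n$ for large $n$, and the
lower bound passes from order three to order $p$.

{\it The second inequality.} Fix a large $n$ and let $c\to0$. After rescaling,
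the data converge in law to $x_t=\cos(\theta t+\vartheta)$ with $\vartheta$
uniform. For this series, (32) and (33) show that $\kappa=O(1/n)$, that
$\kappa\ne0$ almost surely, and that $1+k_2=O(\kappa^2)$. Hence $\Phi_2[t]$ and
$\Phi_2^*[t]$ are both of the form $-2\kappa\{x_{t+1}+O(1/n)\}$, uniformly in
$t$ and $\vartheta$. The residual is a small copy of the sinusoid, and the
recursion fits it again. Explicitly, (2) gives $k_3=\gamma+O(1/n)$ and
\begin{align*}
\Phi_3[t+1]&=-2\kappa\{x_{t+3}-\gamma x_{t+2}+O(1/n)\},\\
\Phi_3^*[t]&=-2\kappa\{x_{t+1}-\gamma x_{t+2}+O(1/n)\}.
\end{align*}
The sum of these two values is $O(|\kappa|/n)$. So $k_4=-1+O(n^{-2})$ and
$\|\Phi_4-w^2\|_E=O(1/n)$.

The denominators of $k_1,\dots,k_4$ are almost surely positive in the limit, so
the expectations of continuous functions of these bounded coefficients converge
as $c\to0$. For $p=3$, the bias of $k_3$ tends to $\gamma+O(1/n)$, and
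$\gamma\ge1/2$. For $p\ge4$, (2) expresses $\Phi_p$ as
$Q_1\Phi_4+Q_2\Phi_4^*$ with $\|Q_i\|_E\le C$. As $w^2$ is its own reversal and
has a double zero at $e^{i\theta}$,
$|\Phi_p'(e^{i\theta})|\le C\|\Phi_4-w^2\|_E$. Therefore
$\limsup_{c\to0}|\E\Phi_p'(e^{i\theta})|=O(1/n)$, whereas
$|\alpha'(e^{i\theta})|\to2\sin\theta\ge\sqrt2$.\eop

Least squares remains consistent in the models (31), however fast $c\to0$ as
$n\to\infty$. It is equivalent to regression on
$x_t,x_{t+1},e_{t+2},\dots,e_{t+p-1}$. Scale the first two regressors by
$c^{1/2}/n$ and the rest by $n^{-1/2}$. By (34), their cross products with the
innovation are $O_p(1)$. Their Gram matrix is, up to $o_p(1)$, block diagonal
with blocks
$\frac12\bar a^2\big(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\big)$
and $I$. The least squares error is therefore $O_p(n^{-1/2})$.

\sect{6. CONCLUDING REMARKS}

Roots on or near the unit circle do not by themselves harm the Burg estimator.
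When the starting values have bounded variance, it combines guaranteed
admissibility with least squares rates over the whole closed region. The danger
comes from an oscillation that is present at the start with much greater
amplitude than the innovations could build up during the record. For stationary
series this is excluded when $n$ is at least of the order of the decay time
$1/(1-\rho)$. Once $n$ is large relative to that time, the bias formulas of
Hainz (1994) and Zhang and McLeod (2006) are accurate whatever the configuration
of the roots.

Theorems 2--4 assume normal innovations, a known mean and a fixed order, and we
have not tracked the dependence of the constants on $p$. Theorem 1 needs no
distributional assumption, and its only input $\delta$ can be computed from the
observed series.

\sect{\bf REFERENCES}
\parindent 0pt
\parskip 4pt

\hind BADREAU, M. and PRO\"IA, F. (2023) Consistency and asymptotic normality in
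a class of nearly unstable processes. {\it Statist. Inference Stoch. Process.\/}
{\bf 26}; arXiv:2211.03385.

\hind BROCKWELL, P. J., DAHLHAUS, R. and TRINDADE, A. A. (2005) Modified Burg
algorithms for multivariate subset autoregression. {\it Statistica Sinica\/}
{\bf 15}, 197--213.

\hind BURG, J. P. (1975) {\it Maximum Entropy Spectral Analysis\/}, Ph.D.
Thesis, Stanford University.

\hind CHAN, N. H. and WEI, C. Z. (1988) Limiting distributions of least squares
estimates of unstable autoregressive processes. {\it Ann. Statist.\/} {\bf 16},
367--401.

\hind CHEN, T. (2026) A simple stability analysis of the Lanczos algorithm in
finite precision arithmetic. arXiv:2608.21268.

\hind FINDLEY, D. F. and WEI, C. Z. (2002) AIC, overfitting principles, and the
boundedness of moments of inverse matrices for vector autoregressions and
related models. {\it J. Multivariate Anal.\/} {\bf 83}, 415--450.

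\hind FOUGERE, P. F., ZAWALICK, E. J. and RADOSKI, H. R. (1976) Spontaneous line
splitting in maximum entropy power spectrum analysis. {\it Phys. Earth Planet.
Inter.\/} {\bf 12}, 201--207.

\hind GRAGG, W. B. (1993) Positive definite Toeplitz matrices, the Arnoldi
process for isometric operators, and Gaussian quadrature on the unit circle.
{\it J. Comput. Appl. Math.\/} {\bf 46}, 183--198.

\hind GREENBAUM, A. (1989) Behavior of slightly perturbed Lanczos and
conjugate-gradient recurrences. {\it Linear Algebra Appl.\/} {\bf 113}, 7--63.

\hind HAINZ, G. (1994) The asymptotic properties of Burg estimators. Working
paper, Universit\"at Heidelberg. doi:10.11588/heidok.00021333.

\hind HERRING, R. W. (1980) The cause of line splitting in Burg maximum-entropy
spectral analysis. {\it IEEE Trans. Acoust. Speech Signal Process.\/} {\bf 28},
692--701.

\hind JEGANATHAN, P. (1991) On the asymptotic behavior of least-squares
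estimators in AR time series with roots near the unit circle. {\it Econometric
Theory\/} {\bf 7}, 269--306.

\hind LYSNE, D. and TJ\O STHEIM, D. (1987) Loss of spectral peaks in
autoregressive spectral estimation. {\it Biometrika\/} {\bf 74}, 200--206.

\hind PAIGE, C. C. (1980) Accuracy and effectiveness of the Lanczos algorithm
for the symmetric eigenproblem. {\it Linear Algebra Appl.\/} {\bf 34}, 235--258.

\hind SHAMAN, P. and STINE, R. A. (1988) The bias of autoregressive coefficient
estimators. {\it J. Amer. Statist. Assoc.\/} {\bf 83}, 842--848.

\hind SIMON, B. (2005) {\it Orthogonal Polynomials on the Unit Circle, Part 1\/},
Providence: American Mathematical Society.

\hind SWINGLER, D. N. (1980) Frequency errors in MEM processing. {\it IEEE
Trans. Acoust. Speech Signal Process.\/} {\bf 28}, 257--259.

\hind TJ\O STHEIM, D. and PAULSEN, J. (1983) Bias of some commonly-used time
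series estimates. {\it Biometrika\/} {\bf 70}, 389--399. Correction, {\bf 71},
656.

\hind ZHANG, Y. and MCLEOD, A. I. (2006) Computer algebra derivation of the bias
of linear estimators of autoregressive models. {\it J. Time Ser. Anal.\/}
{\bf 27}, 157--165. Preprint version: Computer algebra derivation of the bias of
Burg estimators, arXiv:1611.01240.

\end{document}
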